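# The iteration complexity of adversarial ERM in hyperbolic space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical data fits into hyperbolic spaces of very low dimension, while adversarial training with empirical risk minimization (ERM) can need a number of rounds exponential in the dimension. We ask whether low dimension makes this training fast. For data of radius $R$ in $d$-dimensional hyperbolic space, we prove that the worst-case number of rounds with small margin is $e^{(d-2)R/2}$, up to a factor $e^{O(d)}$. It is therefore bounded in the hyperbolic plane and exponential in the radius from dimension three on. For the minimum-norm ERM, which gradient descent selects, the answer is $\Theta(R)$ in each fixed dimension $d\ge3$, and no bound polynomial in $d$ and $R$ exists. The jump between dimensions two and three already occurs for nearly isometric embeddings of trees.

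## 1 Introduction

Trees embed into the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2011). Weber et al. (2020) asked what this offers for robust classification. They study *adversarial training*, which repeatedly perturbs the training points against the current classifier, stores the perturbed points, and updates the classifier. For ERM updates, they show that $\exp(\Omega(d))$ rounds may pass before a given margin is reached. This is the only entry in their comparison of Euclidean and hyperbolic guarantees that involves the dimension, and it is the same in both geometries. They go on to argue that hyperbolic space is preferable for hierarchical data, because $d$ can be small there.

A lower bound that is small for small $d$ does not show that training is fast. In Euclidean space, a short packing argument supplies the missing upper bound, independently of the size and radius of the data (§3.2). Does low dimension give such a guarantee in hyperbolic space?

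We show that it does in the plane, and in no higher dimension. Our contributions are:

(i) For an arbitrary ERM update, the worst-case number of small-margin rounds is $e^{(d-2)R/2\pm O(d)}$ (Theorem 3.1).

(ii) For the minimum-norm ERM update, this number is $\Theta(R)$ for each fixed $d\geq3$, and it is not bounded by any polynomial in $d$ and $R$ (Theorem 4.1).

(iii) Every tree has nearly isometric embeddings in dimension three on which learning a subtree can take one round per leaf (Theorem 5.1).

Contribution (i) shows that the two geometries behave very differently under the same algorithm. Contribution (ii) shows that a difference remains when no adversary chooses among the minimizers. Contribution (iii) shows that it occurs on hierarchical data.

**Related work.** The worst-case ERM model and its $\exp(\Omega(d))$ lower bound originate with Charles et al. (2019), in Euclidean space. The hyperbolic version of Weber et al. (2020) uses two points on opposite sheets of the hyperboloid. Neither bound grows with the radius, and we know of no later analysis of the hyperbolic ERM iteration. Hyperbolic support vector machines were introduced by Cho et al. (2019). Tabaghi et al. (2021) and Chien et al. (2021) analyze perceptrons, with bounds that grow exponentially in the radius. Rawal and Vishwanath (2026) study statistical rates for hierarchical data.

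Adversarial ERM is a cutting-set method (Kelley, 1960). The general packing analysis of such methods (Mutapcic and Boyd, 2009) depends on the size of the coordinates, which is exponential in $R$ even in the plane. Our proofs borrow three classical ideas. The first is to cover points together with their normals, as in polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). The second is to charge each round to a constraint of the optimal basis (Clarkson, 1995). The third is to make an algorithm simulate a binary counter (Klee and Minty, 1972).

## 2 Background and notation

### 2.1 Hyperbolic space

Let $x*x'=x_0x_0'-\sum_{i\ge1}x_ix_i'$. We work on the upper sheet $\mathbb L^d=\{x\in\mathbb R^{d+1}:x*x=1,\ x_0>0\}$, with $\cosh d_{\mathbb L}(x,x')=x*x'$ and origin $o=(1,0,\dots,0)$. The Euclidean norm is $\|\cdot\|$. Appendix A recalls the half-space model.

### 2.2 Large-margin classification in hyperbolic space

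A *classifier* is a vector $w$ with $w*w<0$, and $|w|_*=\sqrt{-w*w}$. For a point $x$ with label $y=\pm1$, set

$$a_w(x)=\frac{y(w*x)}{|w|_*},\qquad \delta_w(x)=\operatorname{asinh}a_w(x),\qquad \chi(w,w')=-\frac{w*w'}{|w|_*|w'|_*}.$$

Here $\delta_w(x)$ is the signed distance from $x$ to the decision boundary. The *margin* of $w$ on a training set $S$ is $\min_{x\in S}\delta_w(x)$.

Fix a target margin $\epsilon$, a budget $\alpha$ and a data margin $\gamma$, with $0<\epsilon<\alpha<\gamma$. The constants $C$ and $R_0$, and those hidden in $O(\cdot)$, depend only on these three numbers unless we say that $d$ is fixed.

**Assumption 1.** The set $S\subset\mathbb L^d$ is finite, contains both labels, and lies within distance $R$ of $o$. Some classifier has margin at least $\gamma$ on $S$.

### 2.3 Adversarial training

The *adversarial example* $\tilde x(w)$ minimizes $y(w*z)$ subject to $d_{\mathbb L}(x,z)\le\alpha$, and inherits the label of $x$. By Appendix A it is unique, and

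$$a_{w'}\big(\tilde x(w)\big)=\frac{a_{w'}(x)\cosh(\delta_w(x)-\alpha)-\chi(w,w')\sinh\alpha}{\cosh\delta_w(x)}.\tag{2.1}$$

**Algorithm 1 (Adversarial ERM).** Start from a classifier $w_0$. In round $t=1,2,\dots$:

1. Set $S_t=S\cup\{\tilde x(w_s):x\in S,\ s<t\}$.
2. Choose $w_t$ with $y(w_t*z)>0$ for all $(z,y)\in S_t$.

After rescaling, every such $w_t$ has zero hinge loss on $S_t$, so it is an ERM. We call the sequence $(w_t)$ a *run*, and write $a_t,\delta_t$ for $a_{w_t},\delta_{w_t}$. Round $t\geq1$ is *bad* if $\delta_t(x)<\epsilon$ for some $x\in S$. Such an $x$ is a *witness*.

Weber et al. keep only those adversarial examples that change the prediction. Accordingly, a *filtered* run stores $\tilde x(w_s)$ only when $\delta_s(x)<\alpha$. Every run is also a filtered run.

## 3 Adversarial training with an arbitrary ERM update

### 3.1 Convergence analysis

**Theorem 3.1.** *Let $d\ge2$.*

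1. *Under Assumption 1, every run, filtered or not, has at most $C^d e^{(d-2)R/2}$ bad rounds.*
2. *For every $R\ge R_0$, there are a set satisfying Assumption 1 and a run whose first $T$ rounds are all bad, where $T\ge C^{-d}e^{(d-2)R/2}$.*

In the plane, the bound depends on neither the radius nor the number of points. The sets in part 2 have margin $R-O(1)$, which is nearly the largest possible.

We outline the upper bound here and prove both parts in Appendix B. Since both labels occur, one ideal point lies on the negative side of every iterate. If we send it to infinity in the half-space model, all positive regions become half-balls. The hard witnesses lie near the boundary of the convex body in $\mathbb R^{d-1}$ on which these half-balls jointly stand. At resolution $e^{-R}$, such a body has at most about $e^{(d-2)R/2}$ distinguishable caps. Each cap accounts for boundedly many rounds. When $d=2$, the body is an interval and has only two ends.

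| Space | Arbitrary ERM | Minimum-norm ERM |
|---|---|---|
| $\mathbb R^d$ | $O(1)$ | $0$ if $\gamma\ge\alpha+\epsilon$ |
| $\mathbb L^2$ (this paper) | $O(1)$ | $O(1)$ |
| $\mathbb L^d$, $d\ge3$ (this paper) | $\Theta(e^{(d-2)R/2})$ | $\Theta(R)$ |

*Table 1: Worst-case number of bad rounds of Algorithm 1, for fixed $d$ as $R\to\infty$.*

### 3.2 On the difference from Euclidean space

In $\mathbb R^d$, let $\nu_t$ be the unit normal of the $t$-th classifier. Round $t$ moves every point by $-y\alpha\nu_t$. If $s>t$ is bad, its witness gives $\nu_s\cdot\nu_t<\epsilon/\alpha$. The bad normals thus form a spherical code, of size at most $C^d$. This argument needs a single attack direction shared by all points, which hyperbolic space does not provide.

**Remark 3.2.** For filtered runs, the hyperbolic plane is strictly better than the Euclidean plane. In $\mathbb R^2$, take unit vectors $u_i$ on a quarter circle with midpoint $e$, at mutual distances at least $\sqrt{2\alpha/R}$. Label the points $Ru_i$ positive and $2Re$ negative. For large $R$, the line $u_i\cdot x=R+\epsilon/2$ has distance $\epsilon/2$ from $Ru_i$ and more than $\alpha$ from all other points. After an initial classifier of margin $\gamma$, these lines form a filtered run with $\Omega(\sqrt R)$ bad rounds.

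## 4 Adversarial training with a minimum-norm update

Theorem 3.1 lets an adversary choose the ERM. A canonical choice is

$$w_t=\operatorname{argmin}\{\|w\|:\ y(w*z)\ge1\text{ for all }(z,y)\in S_t\}.\tag{4.1}$$

Unconstrained gradient descent on the logistic loss over $S_t$, with a small step size, converges in direction to this vector (Soudry et al., 2018). In Euclidean space the corresponding rule maximizes the margin on $S_t$, so every iterate has margin at least $\gamma-\alpha$. In hyperbolic space, $\|w\|$ does not measure the margin.

**Theorem 4.1.** *Consider Algorithm 1, unfiltered, with the update (4.1).*

1. *Under Assumption 1, all but $C^dR$ rounds have margin greater than $\alpha$.*
2. *For $d\ge3$ and $R\ge R_0$, there are a set satisfying Assumption 1 and an initialization for which the first $R/C$ rounds are bad.*
3. *For every integer $L\ge2$, there are such a set and initialization, with $d=O(L^3)$ and $R=O(L\log L)$, for which the first $2^L-1$ rounds are bad.*

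So the minimum-norm rule reduces the dependence on the radius from exponential to linear, but it does not make the iteration polynomial. For parts 2 and 3, we first prescribe the iterates and then add two training points per round that make each iterate optimal. The proof is in Appendix C.

## 5 Embedding dimension for hierarchical data

An embedding $\phi$ of a tree $\mathcal T$ has distortion at most $c$ if $\tau d_{\mathcal T}(x,x')\le d_{\mathbb L}(\phi(x),\phi(x'))\le c\tau d_{\mathcal T}(x,x')$ for some scale $\tau>0$ and all vertices $x,x'$. For a non-root vertex $v$, let $S^v$ be the embedded vertex set in which exactly the subtree of $v$ is labeled positive.

**Theorem 5.1.** *For every $c>1$, every finite rooted tree with unit edges has an embedding into $\mathbb L^3$ of distortion at most $c$ with the following property. Each $S^v$ is separable with margin $\gamma$, and it admits a run whose first $L_v$ rounds are bad, where $L_v$ is the number of leaves in the subtree of $v$.*

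No run has more than $C^d|S|$ bad rounds, so this is optimal up to a constant for the top subtrees of a complete binary tree. Both facts are proved in Appendix D. In contrast, every separable embedding of the same labeled tree into $\mathbb L^2$ with margin $\gamma$ allows only $O(1)$ bad rounds, by Theorem 3.1.

## 6 Conclusion and future work

We determined how the number of rounds of adversarial ERM depends on the radius, for both arbitrary and minimum-norm updates. Low dimension gives a guarantee independent of the data only in the plane.

Our lower bounds concern these update rules, and are not hardness results for margin maximization. Those in Theorem 4.1 use a chosen initialization. We leave open (i) the exact dependence on $d$ for the minimum-norm rule, where we have $\exp(\Omega(d^{1/3}))$ against $\exp(O(d))$; and (ii) the dependence of the constants on $\alpha-\epsilon$.

## A Hyperbolic space

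### A.1 Adversarial examples

The metric on the tangent space at $x$ is $\langle v,v'\rangle=-v*v'$. With $\delta=\delta_w(x)$, the vector

$$v_w(x)=\frac{yw/|w|_*-x\sinh\delta}{\cosh\delta}$$

is a unit tangent vector. For every unit tangent vector $v$ and $r\ge0$,

$$a_w(x\cosh r+v\sinh r)=\sinh\delta\cosh r-\langle v_w(x),v\rangle\cosh\delta\sinh r.\tag{A.1}$$

This is at least $\sinh(\delta-r)$. Hence the unique minimizer over $r\le\alpha$ is $\tilde x(w)=x\cosh\alpha+v_w(x)\sinh\alpha$. Taking its product with $yw'/|w'|_*$ gives (2.1).

### A.2 The half-space model

For $z=(u,h)\in\mathbb R^{d-1}\times(0,\infty)$, put $x(z)=\frac1h\big(\frac{1+\|z\|^2}2,\,u,\,\frac{1-\|z\|^2}2\big)\in\mathbb L^d$. Then

$$\cosh d_{\mathbb L}(z,z')=\frac{\|u-u'\|^2+h^2+h'^2}{2hh'}=1+\frac{\|z-z'\|^2}{2hh'}.\tag{A.2}$$

For $|w|_*=1$, let $b=(w_0-w_d)/2$, $\nu=-(w_1,\dots,w_{d-1})$ and $k=-(w_0+w_d)$, where subscripts denote coordinates. Then $\|\nu\|^2+2bk=1$ and $w*x(z)=f(z)/h$, with

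$$f(z)=b+\nu\cdot u-\tfrac k2\|z\|^2,\qquad 1-\chi(w,w')=\tfrac12\|\nu-\nu'\|^2+(b-b')(k-k').\tag{A.3}$$

The ideal point $\infty$ is strictly on the negative side exactly when $k>0$. The positive side is then the half-ball with center $c=\nu/k$ and radius $r=1/k$, and

$$f(z)=\frac{r^2-\|u-c\|^2-h^2}{2r},\qquad 1-\chi(w,w')=\frac{\|c-c'\|^2-(r-r')^2}{2rr'}.\tag{A.4}$$

## B Arbitrary ERM update

Write $E=\sinh\epsilon$, $\epsilon'=(\epsilon+\alpha)/2$ and $E'=\sinh\epsilon'$.

### B.1 Auxiliary lemmas

Let $\kappa=\frac12\tanh(\alpha-\epsilon')$ and $\eta=\kappa/(E'+2\kappa)$. A set of rounds is a *cluster* if $\chi(w_s,w_t)\ge1-\eta$ for all its members $s,t$, and a single $x\in S$ has $a_t(x)\le E'$ for all its members $t$.

**Lemma B.1.** *In a filtered run, a cluster has at most $1+E'/\kappa$ members.*

*Proof.* Let $t<s$ be members and $\delta=\delta_t(x)\le\epsilon'$. The point $\tilde x(w_t)$ is stored, so $w_s$ classifies it correctly. By (2.1),

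$$a_s(x)>\frac{(1-\eta)\sinh\alpha}{\cosh(\alpha-\delta)}=(1-\eta)\big(\sinh\delta+\cosh\delta\tanh(\alpha-\delta)\big)\ge(1-\eta)(a_t(x)+2\kappa)\ge a_t(x)+\kappa.$$

All these values lie in $(0,E']$. ∎

The next lemma is a version of Dudley's argument for approximate normals.

**Lemma B.2.** *Let $0<g\le\rho$ and $0<\theta\le1$. Suppose that finitely many points $u_t$ in a ball of radius $\rho$ in $\mathbb R^m$, and unit vectors $n_t$, satisfy $n_t\cdot(u_s-u_t)\le g$ for all $s,t$. Then the indices split into at most $(C/\theta)^m(\rho/g)^{(m-1)/2}$ groups, each with $\operatorname{diam}\{u_t\}\cdot\operatorname{diam}\{n_t\}\le\theta g$.*

*Proof.* Scale so that $\rho=1$, and let $\tau=\sqrt g\le1$ and $P=\operatorname{conv}\{u_t\}$. The points $p_t=u_t+2n_t$ have distance between $2-\tau$ and $2$ from $P$.

Take a maximal $\tau$-separated subset of them. The balls of radius $\tau/2$ around its points are disjoint and lie in the shell $\{2-3\tau/2\le\operatorname{dist}(\cdot,P)\le2+\tau/2\}$. Each level set in this shell bounds a convex body inside a ball of radius $4$. By the coarea formula and monotonicity of surface area, the shell has volume at most $2\tau$ times the surface area of that ball. So the subset has at most $m8^m\tau^{1-m}$ points.

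Group the indices by the nearest point of the subset. The hypothesis gives $(n_s-n_t)\cdot(u_s-u_t)\ge-2\tau^2$. Hence, within a group,

$$\|u_s-u_t\|^2+4\|n_s-n_t\|^2\le\|p_s-p_t\|^2+8\tau^2\le12\tau^2.$$

Finally, split the pairs $(u_t,n_t)\in\mathbb R^{2m}$ of each group into $(C/\theta)^m$ sets of diameter at most $\sqrt\theta\,\tau$. ∎

### B.2 Proof of Theorem 3.1(1)

By symmetry of the labels, it suffices to consider a finite set of bad rounds with positive witnesses. We split it into $C^de^{(d-2)R/2}$ clusters and apply Lemma B.1. Fix $\zeta\in(0,1)$ with $(E+2\zeta)(1+\zeta)\le E'$, and put $\bar h=\zeta/(2E+1)^2$.

**Step 1: Normalize.** Consider the geodesic ray from a positive point of $S$ through a negative one. At arc length $r$, the function $w_t*x$ equals $Ae^r+Be^{-r}$. It changes from positive to negative, so $A<0$. Thus the endpoint of the ray is strictly on the negative side of every $w_t$ with $t\geq1$.

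Move this endpoint to $\infty$ by an isometry. Each positive side is now a half-ball, with center $c_t$ and radius $r_t$, and it contains all the witnesses $z_s=(u_s,h_s)$. After a translation and a dilation, the smallest of these half-balls is the unit half-ball. So $r_t\ge1$ and $\|z_t\|<1$.

It follows that $0<k_t\le1$ and $\|\nu_t\|\le(r_t+1)/r_t\le2$. Since $0<f_t(z_t)<Eh_t$, also $|b_t|\le E+3$. The vectors $(b_t,\nu_t,k_t)$ therefore lie in a ball of constant radius in $\mathbb R^{d+1}$. By (A.3), the rounds split into $C^d$ *cells*, within which $\chi\ge1-\eta$ and $|f_s-f_t|\le\zeta\bar h$ on the unit half-ball.

If a cell has a witness $z_s$ with $h_s\ge\bar h$, then $a_t(z_s)\le E+\zeta$ throughout the cell, so the cell is a cluster. From now on, fix a cell in which all $h_t<\bar h$.

**Step 2: Flatten the boundaries.** Let $g_t=r_t-\|u_t-c_t\|\in(0,r_t]$, and choose a unit vector $n_t$ with $u_t-c_t=\|u_t-c_t\|n_t$. By (A.4),

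$$Eh_t>f_t(z_t)=g_t-\frac{g_t^2+h_t^2}{2r_t}\ge\frac{g_t-h_t^2}2.$$

The outer inequality gives $g_t<(2E+1)h_t$. Substituting this into the middle expression gives

$$g_t\le Eh_t+(2E+1)^2h_t^2\le(E+\zeta)h_t.\tag{B.1}$$

Moreover, $f_t(u,h)\le r_t-\|u-c_t\|\le r_t-n_t\cdot(u-c_t)$. Hence, for all $s,t$,

$$0<f_t(z_s)\le g_t+n_t\cdot(u_t-u_s).\tag{B.2}$$

**Step 3: The case $d=2$.** Here $n_t=\pm1$. Among the rounds with a given sign $n$, choose $s$ to maximize $g_s+nu_s$. By (B.2) and (B.1), all these rounds have $f_t(z_s)\le g_s\le E'h_s$. So the cell consists of at most two clusters.

**Step 4: The case $d\ge3$.** Let $(u_o,h_o)$ be the image of $o$. By (A.2), every witness satisfies

$$h_t\ge h_oe^{-R},\qquad \|u_t-u_o\|^2+h_t^2\le2h_th_oe^R.$$

Put $H_j=h_oe^{-R}(1+\zeta)^j$, and let layer $j\ge1$ consist of the rounds with $H_{j-1}\le h_t<H_j$. In this layer, both $\|u_t-u_o\|$ and $h_t$ are at most

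$$\rho_j=\sqrt2\,e^R(1+\zeta)^{-j/2}H_j.$$

In particular, $\rho_j\ge H_j/2$ if the layer is nonempty. By (B.1) and (B.2), Lemma B.2 applies with $m=d-1$, $g=E'H_j$, $\rho=(2E'+1)\rho_j$ and $\theta=\zeta/E'$. It yields at most $C^de^{(d-2)R/2}(1+\zeta)^{-j/4}$ groups.

In a group, fix one of its normals $n$, and choose $s$ to maximize $n\cdot u_s$. For every $t$ in the group,

$$f_t(z_s)\le g_t+(n_t-n)\cdot(u_t-u_s)\le(E+2\zeta)H_j\le E'h_s.$$

So each group is a cluster. Summing the geometric series over $j$, and then over the cells, completes the proof. ∎

### B.3 Proof of Theorem 3.1(2)

Fix $D\ge\gamma$ with $\sinh D>2\sinh\alpha$ and $\frac E4\cosh(D-\alpha)>2\sinh\alpha$.

**Lemma B.3.** *Let $w_0,\dots,w_T$ have pairwise $\chi\le2$, and let $x_1,\dots,x_T\in S$ be distinct. Suppose that $E/4\le a_t(x_t)<E$ for $t\geq1$, and that $\delta_t(x)\ge D$ for all other pairs $(t,x)$. Then $(w_t)$ is a run with $T$ bad rounds, and $w_0$ has margin at least $\gamma$.*

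*Proof.* By (2.1), we need $a_s(x)\cosh(\delta_t(x)-\alpha)>2\sinh\alpha$ for $t<s$. If $x\ne x_s$, the first factor is at least $\sinh D$. If $x=x_s$, the product is at least $\frac E4\cosh(D-\alpha)$. ∎

Let $\Lambda=\frac12\sinh R$ and $\sigma=\sqrt{4\sinh D/\Lambda}$. There are $T\ge\sigma^{-(d-2)}$ unit vectors $u_t\in\mathbb R^{d-1}$ at mutual distance at least $\sigma$. To find them, lift a maximal $\sigma$-separated subset of the unit ball of $\mathbb R^{d-2}$ to a hemisphere.

Take positive points $x_t$ with spatial coordinates $(\Lambda u_t,\Lambda+E)$, and one negative point $x_-$ with spatial coordinates $(0,-\Lambda)$. Let $w_0=(0,0,-1)$ and $w_t=(0,u_t,-1)$. Then $\chi\le1$, $a_0\ge\Lambda$ on $S$, and for $s,t\geq1$,

$$a_t(x_s)=\frac{E+\Lambda\|u_s-u_t\|^2/2}{\sqrt2},\qquad a_t(x_-)=\frac\Lambda{\sqrt2}.$$

For $R\ge R_0$, all points lie within distance $R$ of $o$, and Lemma B.3 applies. Finally, $\sigma^{-2}\ge e^R/C$. ∎

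## C Minimum-norm update

We use the identity $\|w\|^2=2(w*o)^2-w*w$, whose right side makes sense in any Lorentz frame.

### C.1 Proof of Theorem 4.1(1)

Let $\mathcal B$ be the union of the closed labeled $\alpha$-balls around the points of $S$. Let $\bar w$ have minimum norm subject to $y(\bar w*z)\ge1$ on $\mathcal B$.

A classifier $w$ with $|w|_*=1$ and margin $\gamma$ has $y(w*z)\ge\sinh(\gamma-\alpha)$ on $\mathcal B$. Its boundary passes within distance $R$ of $o$, so $\|w\|\le e^R$. Hence, for $t\geq1$ and $z\in\mathcal B$,

$$\|w_t\|\,\|z\|\le\|\bar w\|\,\|z\|\le B:=e^{2R+\alpha}/\sinh(\gamma-\alpha).$$

Write $\hat z=(z_0,-z_1,\dots,-z_d)$. The vector $\bar w/\|\bar w\|^2$ is the point of $\operatorname{conv}\{y\hat z:z\in\mathcal B\}$ nearest to zero. By Carathéodory's theorem in the supporting hyperplane, it is a convex combination of $d+1$ vectors $y_i\hat z_i$ with $y_i(\bar w*z_i)=1$. Each $z_i$ is therefore $\tilde x_i(\bar w)$ for some $x_i\in S$.

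Suppose that $y_i(w_t*z_i)>1-1/(2B^2)$ for all $i$. Then $w_t\cdot\bar w>(1-1/(2B^2))\|\bar w\|^2$, so $\|w_t-\bar w\|<\|\bar w\|/B$. It follows that $y(w_t*z)>0$ on $\mathcal B$, so $w_t$ has margin greater than $\alpha$.

Charge each remaining round to an index $i$ for which this supposition fails. Fix $i$, and write $v_t=v_{w_t}(x_i)$ and $\bar v=v_{\bar w}(x_i)$. If $s<t$ are charged to $i$, then (A.1) gives

$$\frac1{2B^2}\le y_i\,w_t*\big(\tilde x_i(w_s)-z_i\big)=N_t\langle v_t,\bar v-v_s\rangle.$$

Here $N_t$ is half the oscillation of $w_t*z$ on the $\alpha$-sphere around $x_i$, so $0<N_t\le B$. In the tangent norm, therefore,

$$|v_t-\bar v|<|v_t-v_s|\qquad\text{and}\qquad|v_s-\bar v|\ge1/(2B^3).$$

By the first inequality, a shell $\rho<|v-\bar v|\le2\rho$ contains $v_t$ for at most $5^d$ charged rounds. By the second, $O(\log 2B)$ shells account for all charged rounds but the last. Since $R\ge\gamma$, we have $\log 2B=O(R)$. The total is $O(d\,5^dR)$. ∎

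### C.2 Prescribing the iterates

We work in a Lorentz frame in which the position of $o$ will be chosen later. For $Y\in\mathbb R^d$, write $[Y]=(Y^0,Y)$ with $Y^0=\sqrt{1+\|Y\|^2}$. Our data consists of *pairs*, in which $[Y]$ is positive and $[-Y]$ is negative.

For a unit vector $v$, the classifier $(0,-v)$ has value $v\cdot Y$ at $[Y]$. By §A.1, its attack sends the pair of $Y$ to the pair of

$$A_v(Y)=\frac{Y\cosh(\delta-\alpha)-v\sinh\alpha}{\cosh\delta},\qquad\sinh\delta=v\cdot Y.\tag{C.1}$$

Fix $\psi>0$ so small that $\mu=\sinh\psi$ satisfies $3e^\alpha\mu<E$ and

$$K:=\frac{\sinh\alpha}{2\mu\cosh(\alpha+\psi)}\ge1.$$

Let $\bar a=\sinh(\alpha+\psi)$, and fix $X$ with $\|X\|=\max(1,\sinh\gamma,2\bar a)$. Let $\Sigma$ be the set of unit vectors with $v\cdot X=\bar a$. From (C.1),

$$v\cdot A_{v'}(X)=\mu\big(1+K\|v-v'\|^2\big)\qquad(v,v'\in\Sigma).\tag{C.2}$$

**Lemma C.1.** *Let $v_0,\dots,v_T\in\Sigma$ and $Z_j=A_{v_j}(X)$. For $t\ge1$, let $m_t=\min_{j<t}v_t\cdot Z_j$, and let $\bar Z_t$ be a convex combination of the $Z_j$ that attain this minimum. Let $0<\sigma\le\frac12$ and $g\in\mathbb R^d$ with $\|g\|\le1/\sigma$. Suppose that every $t\ge1$ has $m_t\le2\mu$, $v_t\cdot g\ge1$, and*

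$$\frac{v\cdot g}{v_t\cdot g}-\frac{v\cdot\bar Z_t}{m_t}\ge\sigma\qquad\text{for all }v\in\{X\}\cup\{v_s:s\ne t\}.\tag{C.3}$$

*Then some set satisfying Assumption 1 with $R=O(\log(1/\sigma))$ has a minimum-norm run whose first $T$ rounds are bad.*

*Proof.* **Step 1: Find the missing constraints.** Put

$$\Gamma=\frac{4\|X\|}{\sigma^2},\qquad Q=I+\Gamma gg^{\mathsf T},\qquad\omega_t=\frac{v_t}{m_t},\qquad q_t=\frac{Q\omega_t}{\omega_t\cdot Q\omega_t}.$$

For $v$ as in (C.3),

$$\left|\frac{v\cdot q_t}{m_t}-\frac{v\cdot g}{v_t\cdot g}\right|=\frac{|v\cdot v_t-(v\cdot g)/(v_t\cdot g)|}{1+\Gamma(v_t\cdot g)^2}\le\frac\sigma2.$$

Hence $v\cdot(q_t-\bar Z_t)\ge\mu\sigma/2$, while $v_t\cdot(q_t-\bar Z_t)=0$.

Fix $D'\ge\gamma$ with $\sinh(D'-\alpha)\ge2\mu$ and $\mu\cosh D'\ge\sinh\alpha$. Let $W_t=\bar Z_t+(C/\sigma)(q_t-\bar Z_t)$, with $C$ large. Then $q_t$ lies on the segment from $\bar Z_t$ to $W_t$, and $v_t\cdot W_t=m_t$. Since $\|\bar Z_t\|=O(1)$ and $\|q_t\|=O(1/\sigma)$, we have $\|W_t\|=O(\sigma^{-2})$ and

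$$e\cdot W_t\ge\sinh(D'+\alpha)\qquad\text{for }e\in\{X/\|X\|\}\cup\{v_s:s\ne t\}.\tag{C.4}$$

**Step 2: Realize them by data points.** Fix $t$. Call $Y,A_{v_0}(Y),\dots,A_{v_{t-1}}(Y)$ the *copies* of $Y$. Let $\Phi(Y)$ be the convex hull of the copies with least inner product with $v_t$. The map $\Phi$ has a closed graph. Signed distance to a hyperplane is 1-Lipschitz, so for every unit vector $e$ and every $Z$ in the convex hull of the copies,

$$|\operatorname{asinh}(e\cdot Z)-\operatorname{asinh}(e\cdot Y)|\le\alpha.\tag{C.5}$$

Taking $e=Y/\|Y\|$ shows that $(Z-W_t)\cdot Y\ge\|Y\|$ whenever $\|Y\|\ge r:=e^\alpha(\|W_t\|+1+\sinh\alpha)$. For small $\tau>0$, the map $Y\mapsto Y+\tau(W_t-\Phi(Y))$ therefore sends the ball of radius $2r$ into itself. By Kakutani's theorem, a self-map of a ball with closed graph and nonempty convex values has a fixed point. So there is $Y_t$ with $W_t\in\Phi(Y_t)$ and $\|Y_t\|=O(\sigma^{-2})$.

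Let $S$ consist of the pairs of $X,Y_1,\dots,Y_T$, and let $o=[o']$ with $o'=\sqrt{\Gamma/2}\,g$. All these points have mutual distances $O(\log(1/\sigma))$. By (C.4) and (C.5),

$$\operatorname{asinh}(e\cdot Y_t)\ge D'\qquad\text{for }e\text{ as in (C.4)}.\tag{C.6}$$

In particular, the classifier $(0,-X)$ has margin at least $\gamma$.

**Step 3: Verify optimality.** Start from $w_0=(0,-v_0)$. We show by induction that $w_t=(0,-\omega_t)$. For $w=(b,-\omega)$, the pair of a vector $Z$ imposes $\omega\cdot Z\pm bZ^0\ge1$.

Our candidate satisfies these constraints for $X$, since $\bar a>2\mu$, and for $Z_0,\dots,Z_{t-1}$ by the definition of $m_t$. It satisfies them for the copies of $Y_t$, since $W_t\in\Phi(Y_t)$ and $v_t\cdot W_t=m_t$. It satisfies them within distance $\alpha$ of every other $[Y_s]$, by (C.6). So it is feasible.

The vector $q_t$ is a convex combination of vectors with tight constraints. Hence $Q\omega_t=\sum\lambda_ZZ$, where $\lambda_Z\ge0$ and each $Z$ is tight. The objective is

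$$(b\,o_0+\omega\cdot o')^2+\tfrac12(\|\omega\|^2-b^2),$$

and its gradient at $(0,\omega_t)$ is $(\varphi,Q\omega_t)$, with $\varphi=2o_0\,\omega_t\cdot o'$. Expanding gives $\|Q\omega_t\|^2=\|\omega_t\|^2+\varphi^2$. Thus $\vartheta=\varphi/\sum\lambda_ZZ^0$ lies in $[-1,1]$. Give the two constraints of $Z$ the multipliers $\lambda_Z(1\pm\vartheta)/2$. The KKT conditions hold, and the objective is strictly convex, so the candidate is $w_t$.

**Step 4: The rounds are bad.** Some copy $Z$ of $Y_t$ has $v_t\cdot Z=m_t$. If $Z=Y_t$, then $v_t\cdot Y_t\le2\mu<E$. If $Z=A_{v_s}(Y_t)$, then (C.1) and (C.6) give

$$m_t\ge e^{-\alpha}\,v_t\cdot Y_t-\frac{\sinh\alpha}{\cosh D'}.$$

So $v_t\cdot Y_t\le3e^\alpha\mu<E$. ∎

### C.3 Proof of Theorem 4.1(2)

A three-dimensional subspace containing $X$ meets $\Sigma$ in a circle. Parametrize it by arc length as $v(\theta)$. For a small constant $\theta_0>0$, put

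$$\theta_t=(-1/4)^t\theta_0,\qquad v_t=v(\theta_t),\qquad g=(1+10K)X/\bar a-10K\,v(0).$$

On the circle, $v\cdot g=1+5K\|v-v(0)\|^2$. The nearest predecessor of $v_t$ is $v_{t-1}$. So $\bar Z_t=Z_{t-1}$ and $m_t\le2\mu$.

By (C.2), the left side of (C.3) at $v=v_s$ equals, up to an error $O(\theta_s^4+\theta_t^4)$,

$$5K(\theta_s^2-\theta_t^2)-K\big((\theta_s+4\theta_t)^2-25\theta_t^2\big)=4K(\theta_s-\theta_t)^2.$$

Since $|\theta_s-\theta_t|\ge\frac34\max(|\theta_s|,|\theta_t|)$, it is at least $\theta_0^2\,16^{-T}$.

It remains to treat $v=X$. As $\theta_0\to0$, the left side of (C.3) tends, uniformly in $t$, to a linear function that equals $4K\|v-v(0)\|^2$ on the circle. By averaging, this function is positive at the center of the circle, which is a positive multiple of $X$.

So Lemma C.1 applies with $\sigma=16^{-T}/C$, and gives $R=O(T)$. ∎

### C.4 Proof of Theorem 4.1(3)

**Step 1: A binary counter.** Let $T=2^L-1$. For $1\le t\le T$, the *level* $\ell(t)$ is the exponent of $2$ in $t$, and $I_t=(t-2^{\ell(t)},t]$. Put $\ell(0)=L$. Let $P(t)$ consist of the numbers obtained from $t-1$ by zeroing any number of its lowest binary digits. It contains $t-1$ and $0$.

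Call $j<t$ *linked* if $j\in P(t)\cup I_t$. An index $s\ge1$ is linked to at most $2L+1$ indices of level at least $\ell(s)$. Indeed, each such index either belongs to $P(s)$ or is some $t$ with $s\in I_t$, and there is at most one of the latter per level.

Set

$$k=2L+2,\quad\beta=\frac1{8k},\quad\Delta=\frac\beta{2L},\quad M=\frac{40}\Delta,\quad\beta_t=\frac\beta2+\Delta\,\ell(t),\quad\pi_j=M^{\ell(j)-L}.$$

Let $G_0=0$ and $G_t=\sum_{j\in P(t)\setminus\{0\}}\pi_j\le2/M$.

**Step 2: Place the vectors.** We claim that there are unit vectors $n_*,n_0,\dots,n_T$ in dimension $O(L^3)$ such that

- $n_j\cdot n_t=\beta_t$ when $j<t$ are linked;
- $|n_j\cdot n_t|<\beta/2$ for all other $j<t$;
- $n_t\cdot n_*=\frac\beta4(2-\beta_t)(1+\Delta G_t/4)$ for all $t$.

All these products have absolute value at most $\beta$. Place $n_*$ first, and then the $n_t$ by decreasing level. A new vector has prescribed products with at most $k$ earlier ones. Their Gram matrix differs from the identity by at most $k\beta=1/8$ in the $\ell_1$ operator norm. So the component $p$ of the new vector in their span is determined, and its coefficients have $\ell_1$ norm at most $1/7$.

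Take the new vector to be $p+\sqrt{1-\|p\|^2}\,e$, where $e$ is a random unit vector orthogonal to that span. In dimension $k+CL/\beta^2$, concentration on the sphere and a union bound provide an $e$ whose products with all earlier vectors are at most $\beta/4$ in absolute value. Every unprescribed product is then at most $\beta/7+\beta/4<\beta/2$ in absolute value. This proves the claim.

Add two orthogonal coordinates. In their plane, place $X$ and a vector $v_c$ with $v_c\cdot X=\bar a$ and $\|v_c\|^2=1-1/(2K)$. Since $\|v_c\|\|X\|>\bar a$, this is possible and the two vectors are not parallel. Let $v_t=v_c+n_t/\sqrt{2K}\in\Sigma$. By (C.2),

$$v_s\cdot Z_j=\mu(2-n_s\cdot n_j).$$

So $m_t=\mu(2-\beta_t)$, and every $j\in P(t)$ attains the minimum. Define

$$\bar Z_t=(1-G_t)Z_0+\sum_{j\in P(t)\setminus\{0\}}\pi_jZ_j,\qquad g=\frac{4\sqrt{2K}}\beta\,n_*+g_0.$$

Here $g_0$ lies in the added plane, is orthogonal to $v_c$, and has $g_0\cdot X$ equal to a large constant. Then $v_t\cdot g=(2-\beta_t)(1+\Delta G_t/4)\in[1,4]$, and the left side of (C.3) is at least $1$ for $v=X$.

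**Step 3: Check (C.3) for $v=v_s$.** Let $J$ be the mean of $n_s\cdot n_j-\beta_s$ over $j\in P(t)$, with the weights that define $\bar Z_t$. The left side of (C.3) is

$$\frac{J+\xi\Delta(G_s-G_t)}{2-\beta_t},\qquad\text{where }\xi=\frac{2-\beta_s}{4+\Delta G_t}\in[\tfrac14,\tfrac12].$$

If $s=0$, then $J\ge\frac12$ and the numerator is at least $\frac14$.

Let $s\ge1$. The terms of $J$ with $j\in P(s)$ vanish. Let $i$ be the highest binary position at which $s-1$ and $t-1$ differ. Then $P(\max(s,t))$ contains an index $j^*$ of level $i$, which is not in $P(\min(s,t))$, and $\min(s,t)\in I_{j^*}$. All other indices in the symmetric difference of $P(s)$ and $P(t)$ have lower level. In each of the two sets, their total weight is at most $2\pi_{j^*}/M$.

- If $s<t$, then $n_s\cdot n_{j^*}-\beta_s\ge\Delta$, because $s=j^*$ or $s$ is linked to $j^*$ and has lower level. So $J\ge\pi_{j^*}(\Delta-4/M)$, while $G_s-G_t\ge-\pi_{j^*}(1+2/M)$.
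- If $s>t$, then $J\ge-4\pi_{j^*}/M$, while $G_s-G_t\ge\pi_{j^*}(1-2/M)$.

In both cases the numerator is at least $\pi_{j^*}(\Delta/4-5/M)\ge M^{-L}\Delta/8$. Since $M=O(L^2)$ and $\|g\|=O(L)$, Lemma C.1 applies with $\log(1/\sigma)=O(L\log L)$. ∎

## D Hierarchical data

### D.1 A bound in terms of the sample size

Suppose that $x$ is a witness for rounds $t<s$. Since $w_s$ classifies $\tilde x(w_t)$ correctly, (A.1) gives

$$\langle v_{w_s}(x),v_{w_t}(x)\rangle<\tanh\epsilon/\tanh\alpha<1.$$

By packing, each point is a witness at most $C^d$ times. So there are at most $C^d|S|$ bad rounds.

### D.2 Proof of Theorem 5.1

In this proof the tree is fixed, and asymptotic notation refers to $\lambda\to0$.

**Step 1: The embedding.** Number the leaves $\ell=1,2,\dots$ in depth-first order, and let $n_\ell=(1,\ell)/\sqrt{1+\ell^2}$. The leaves below the children of a given vertex form consecutive intervals. Choose a convex piecewise linear function with one piece $\ell\mapsto\xi_x\cdot(1,\ell)$ for each child $x$, and with breakpoints strictly between these intervals. After adding a constant to it, we have

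$$n_\ell\cdot\xi_x>\sinh D,\qquad n_\ell\cdot\xi_x>n_\ell\cdot\xi_{x'}\tag{D.1}$$

whenever $\ell$ lies below $x$ and $x'$ is a sibling of $x$.

In the half-space model, place the root at $(0,1)$. If a vertex is at $(u,h)$, place its child $x$ at $z_x=(u_x,h_x)=(u+h\xi_x,\lambda h)$. For distinct vertices whose lowest common ancestor has depth $i$, we get $\|z_x-z_{x'}\|=\Theta(\lambda^i)$. By (A.2),

$$d_{\mathbb L}(z_x,z_{x'})=d_{\mathcal T}(x,x')\log(1/\lambda)+O(1).$$

So the distortion tends to $1$.

**Step 2: The run.** Let $v$ have depth $j\ge1$, and put $r=\lambda^{j-1/2}$. Let the positive side of $w_0$ be the half-ball with center $u_v$ and radius $r$. Positive vertices are at Euclidean distance $O(\lambda^j)$ from $(u_v,0)$, and negative ones at distance $\Omega(\lambda^{j-1})$. By (A.4), the margin of $w_0$ tends to infinity.

For a leaf $\ell$ below $v$, let $w_\ell$ have center $u_\ell-rn_\ell$ and radius $r_\ell=r+Eh_\ell/2$. All radii are $(1+o(1))r$, so (A.4) gives pairwise $\chi\le2$. Also,

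$$w_\ell*x(z_x)=\frac{r_\ell^2-r^2+2r\,n_\ell\cdot(u_\ell-u_x)-\|u_\ell-u_x\|^2-h_x^2}{2r_\ell h_x}.$$

At $x=\ell$ this tends to $E/2$. For $x\ne\ell$, let $i$ be the depth of the lowest common ancestor of $x$ and $\ell$. By (D.1), $n_\ell\cdot(u_\ell-u_x)=(b+o(1))\lambda^i$ with $b>0$, and $b>\sinh D$ if $x$ is an ancestor of $\ell$.

- If $x$ is positive, then $i\ge j$, and the value is $(b+o(1))\lambda^i/h_x$. This tends to $b$ for an ancestor of $\ell$, and to infinity otherwise.
- If $x$ is negative, then $i\le j-1$. The last two terms of the numerator dominate and sum to $-\Theta(\lambda^{2i})$. Since $h_x\le\lambda^i$, the value tends to $-\infty$.

For small $\lambda$, Lemma B.3 therefore applies to all of the finitely many vertices $v$. ∎
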